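# One RBF Unit Robustly Implements Every Finite Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of RBF (radial basis function) units needed for a noise-resistant implementation of finite automata is studied when the time spent on one input bit may grow with the automaton. One unit turns out to be enough. A single Gaussian unit with the Euclidean norm, which reads only its own output and one input pulse per bit, implements any deterministic finite automaton with $m$ states on inputs of unbounded length. It makes $O(m\log^2 m)$ updates per bit and tolerates adversarial noise of magnitude $2^{-O(m\log m)}$ in every update. For polynomial time overhead, this noise level is optimal up to the constant in the exponent. The construction works for every activation function with a quadratic extremum at the origin. It has no counterpart for a monotone perceptron or for an RBF unit with the maximum norm.

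*Key words:* Radial basis function; Recurrent neural network; Finite automaton; Analog noise; Quadratic map

## 1 The Size of RBF and Perceptron Neuromata

Recurrent neural networks that recognize regular languages are called *neuromata*, and their size has been studied since [1]. A deterministic finite automaton with $m$ states can be implemented by $O(\sqrt m)$ threshold units [10,11]. Implementations by sigmoidal units can be made stable on inputs of any length [3,15], even under bounded analog noise [14]. Conversely, networks with bounded states that resist such noise recognize only regular languages [4,14].

Automata were first encoded in networks combining RBF and sigmoidal layers [5]. Šorel and Šíma [22] then built a robust neuromaton from $O(\sqrt{m\log m})$ RBF units with the maximum norm, and asked about the Euclidean norm. In their model each input bit is followed by $\tau$ updates. They take $\tau=3$ and use each unit as a logical gate.

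An RBF unit, however, differs from a perceptron in a way that a gate does not exploit. Its response is not monotone, so a single unit with a self-loop can be chaotic, and the $\tau$ updates can do useful work without any further units. This raises the question of *which automata one RBF unit can implement robustly*. Such a unit has a one-dimensional state and only three real parameters, namely two center coordinates and a width. Moreover, chaos amplifies the very errors that a robust neuromaton has to remove.

It is known that precision can replace size. A fixed network of saturated-linear units simulates a universal Turing machine in exact arithmetic [20]. One-dimensional analytic maps do so as well [13], even robustly [8], but these maps are designed for the purpose and act on an unbounded state space. Simple chaotic maps have been used as logical gates [21], and for reading data off the digits of an initial condition [16]. Languages defined by an autonomous logistic map together with an external observer are studied in [18]. None of these results shows that one unit of a prescribed form can process an arbitrarily long input under noise.

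The present paper proves that one Gaussian unit with the Euclidean norm robustly implements *every* finite automaton. Hence it recognizes every language that any finite Gaussian RBF network recognizes robustly. For $m$ states, the time overhead is $O(m\log^2m)$ and the precision is $O(m\log m)$ bits, which is the order of the length of the transition table.

After the definitions in Section 2, the construction is carried out in Section 3 for the quadratic map $z\mapsto z^2-a$. The parameter $a$ is chosen close to the chaotic value $2$, but so that the map has an attracting cycle. Points of this cycle store the automaton states. An input bit kicks the state off the cycle, and after a chaotic transient the state returns with a new phase. The main task is to make *one* kick produce $m$ independently prescribed changes of phase. This is possible because the $m$ points move at different speeds when $a$ varies. One of them can therefore be kept on its target, by adjusting the kick, while the others are moved away from the places where control over them would be lost.

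Several classical ideas of dynamics are involved: the asymptotic phase of a cycle [9], slow passage near a tangency [17], the nearly quadratic form of return maps in periodic windows [24], the targeting of chaotic orbits [19], and the exclusion of bad parameters [2,12]. All the estimates needed here are proved directly.

In Section 4 the result is transferred to RBF units. Section 5 shows that the precision is optimal, that the overhead is nearly optimal for rational activation functions, and that neither the maximum norm nor a perceptron can be used instead. Section 6 gives a small example, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Single-Unit RBF Neuromata

We use the network model of [22] with the smallest architecture that has both an input and a memory. A *single-unit neuromaton* consists of an input unit "inp" and one computing unit "out". The latter has a *center* $\vec c=(c_1,c_2)\in\mathbb R^2$, a *width* $b>0$, and an *activation function* $\sigma:[0,\infty)\to\mathbb R$. Starting from a given initial state, it computes

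$$y_{\rm out}^{(t+1)}=\sigma\left(\frac{\big\|(y_{\rm out}^{(t)},y_{\rm inp}^{(t)})-\vec c\,\big\|}{b}\right). \tag{1}$$

The norm is Euclidean unless stated otherwise.

Bits are encoded by an *analog representation* $\varrho:\{0,1\}\to\mathbb R$ with $\varrho(0)\ne\varrho(1)$. A binary word $w=w_1w_2\ldots$ is presented with *time overhead* $\tau$:

$$y_{\rm inp}^{(t)}=\begin{cases}\varrho(w_i)&\text{for } t=\tau(i-1),\\ \sigma(0)&\text{if $\tau$ does not divide $t$.}\end{cases} \tag{2}$$

The first line is the input protocol of [22]. The second says that the input unit is not clamped. Having no incoming edges, it has zero excitation and returns to the *resting value* $\sigma(0)$. Each bit thus arrives as a single pulse, and the input unit stores nothing.

### 2.2 Robust Recognition

In an *$\varepsilon$-perturbed computation*, the initial state, every value (2), and the result of every update (1) may each be changed arbitrarily by at most $\varepsilon$. A language $L\subseteq\{0,1\}^*$ with characteristic function $\chi_L$ is recognized *$\varepsilon$-robustly* if

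$$\left|y_{\rm out}^{(\tau|w|)}-\varrho(\chi_L(w))\right|<\frac{|\varrho(1)-\varrho(0)|}{2} \tag{3}$$

for every word $w$ and every $\varepsilon$-perturbed computation on $w$. The bound $\varepsilon$ does not depend on the length of $w$.

This is a condition on whole computations, as in [4,14]. The stability condition of [22] keeps each unit near $\varrho(0)$ or $\varrho(1)$ after every update, whereas here the intermediate states are unrestricted.

### 2.3 Kicked Quadratic Maps

Let $f_a(z)=z^2-a$, and let $f_a^t$ denote its $t$th iterate. For $1\le a\le2$, the map $f_a$ sends $[-a,a]$ into itself. A sequence $\tilde z_0,\tilde z_1,\ldots$ is a *$\nu$-orbit with kick $u$* if

$$|\tilde z_1-f_a(\tilde z_0)-u|\le\nu\qquad\text{and}\qquad|\tilde z_{t+1}-f_a(\tilde z_t)|\le\nu\quad\text{for }t\ge1 .$$

For $u=0$ it is simply called a *$\nu$-orbit*. The following constants will be used:

$$\omega_0=-\sqrt2,\qquad\omega_1=-\sqrt{2-\sqrt2},\qquad X_i=2+\omega_i\quad(i=0,1). \tag{4}$$

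Note that $X_0^2\doteq0.343$ and $X_1^2\doteq1.524$.

The distance from a real number $\theta$ to $\frac12\mathbb Z$ is denoted by $\langle\theta\rangle$. Logarithms are binary. A positive quantity is said to be $2^{-O(N)}$ if it is at least $2^{-CN}$ for a constant $C$.

## 3 The Construction for the Quadratic Map

Throughout this section, $m$ is a sufficiently large power of two, and

$$D=m^6=2^d,\qquad k=20d,\qquad\ell=k+1,\qquad M=2m,\qquad N=M\ell. \tag{5}$$

Thus $4^k=D^{40}$ and $N=\Theta(m\log m)$. No implied constant depends on $m$ or on the automaton.

Lemmas 1 and 2 construct the attracting cycle, and Lemma 3 shows that it absorbs noise. Lemmas 4 and 5 find the kicks. These parts are assembled in Theorem 6.

**Lemma 1** *Let $(s_1,s_2)$ range over a bounded subset of $\mathbb C^2$, and let $a=2-\frac32\,4^{-k}s_2$. Then, uniformly for $0\le j\le k$ as $k\to\infty$,*

$$f_a^j\left(a-4^{-k}s_1\right)=2\cos\left(2^{j-k}\sqrt{s_1+s_2}\right)+O(k4^{-k}).$$

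**PROOF.** The map $f_a$ has a fixed point $\beta=2-\frac12 4^{-k}s_2+O(16^{-k})$. The numbers $e_j=\beta-f_a^j(a-4^{-k}s_1)$ satisfy
$$e_0=4^{-k}(s_1+s_2)+O(16^{-k}),\qquad e_{j+1}=2\beta e_j-e_j^2.$$
The numbers $\hat e_j=2-2\cos(2^{j-k}\sqrt{s_1+s_2})$ are $O(4^{j-k})$ and satisfy $\hat e_{j+1}=4\hat e_j-\hat e_j^2$. Hence
$$e_{j+1}-\hat e_{j+1}=(4-e_j-\hat e_j)(e_j-\hat e_j)+(2\beta-4)e_j .$$
Put $d_j=4^{k-j}|e_j-\hat e_j|$. Then $d_0=O(4^{-k})$, and as long as $d_j\le1$,
$$d_{j+1}\le\left(1+O(4^{j-k})\right)d_j+O(4^{-k}).$$
The product of the factors $1+O(4^{j-k})$ over $j<k$ is bounded. By induction, $d_j=O(k4^{-k})$ for all $j\le k$. $\Box$

**Lemma 2** *There exist an interval $P$ centered at $0$ of length $2^{-O(N)}$, a number $1\le\Lambda\le m^{O(1)}$, an affine function $a(p)$, and smooth functions $z_n:P\to[-2,2]$, indexed modulo $N$, such that $z_{n+1}(p)=f_{a(p)}(z_n(p))$ and the following hold for all $p\in P$.*

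*(a) $0<2-a(p)\le D^{-39}$, $\;|a'(p)|\le D^{-39}$, and $|z_n(p)-z_n(0)|\le2^{-N}$ for all $n$.*

*(b) Every product of at most $N$ consecutive factors $2z_n(p)$ has modulus at most $\Lambda$. The product of all $N$ factors has modulus at most $2^{-N}$.*

*(c) $|z_{j\ell}(p)|\le1/D$ for all $j$. For $1\le j\le m$, the points $z_{j\ell-1}(p)$ and $z_{j\ell-2}(p)$ lie within $1/D$ of $\omega_0$ and $\omega_1$, respectively.*

*(d) For the $2m$ indices $n\in\{j\ell,\,j\ell-1:1\le j\le m\}$ there are constants $v_n\in[-\frac12,\frac12]$, pairwise at least $10/D$ apart, such that $|z_n'(p)-v_n|\le1/(2D)$.*

**PROOF.** *The return map.* Denote the left-hand side in Lemma 1 for $j=k$ by $\Gamma(s_1,s_2)$. This polynomial converges to $2\cos\sqrt{s_1+s_2}$ locally uniformly on $\mathbb C^2$, and hence with all its derivatives. Therefore $\Gamma(0,\cdot)$ has a real zero $s^\circ$ tending to $(5\pi/2)^2$, and both numbers $\alpha_i=-\partial_i\Gamma(0,s^\circ)$ tend to $2/(5\pi)$.

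Put $K=\alpha_14^k$, and parametrize $a$ by a number $\gamma$ through $s_2=s^\circ+\gamma/(\alpha_2K)$. Since $f_a$ is even, $f_a^\ell(z)=\Gamma(4^kz^2,s_2)$. In the coordinate $x=-Kz$, the map $f_a^\ell$ becomes

$$G(x,\gamma)=-K\,\Gamma\left(\frac{x^2}{\alpha_1K},\;s^\circ+\frac{\gamma}{\alpha_2K}\right).$$

Clearly $G(0,0)=0$ and $G_x(0,\gamma)=0$. For $0\le x\le K^{1/3}$ and $0\le\gamma\le2$, differentiation gives $G_{xx}=2+o(1)$, $G_\gamma=1+o(1)$, and $G_{x\gamma}=o(1)$. On this domain we thus have

$$1\le G_{xx}\le3,\qquad\tfrac12\le G_\gamma\le2,\qquad|G_{x\gamma}|\le\tfrac14,\qquad G\ge\tfrac12(\gamma+x^2). \tag{6}$$

The next zero $(7\pi/2)^2$ of $2\cos\sqrt s$ is also simple. It yields a continuous function $x^*(\gamma)=\Theta(\sqrt K)$ on $[0,2]$ with $G(x^*(\gamma),\gamma)=0$.

*Closing the cycle.* Let $x_0=0$ and $x_{j+1}=G(\min(x_j,K^{1/3}),\gamma)$ for $j\le M-2$. This sequence is nondecreasing in $j$ and continuous in $\gamma$. If $x_j\ge K^{1/3}$, then $x_{j+1}\ge K^{2/3}/2>x^*(\gamma)$.

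For $\gamma=0$ the sequence vanishes. For $\gamma=2$ we have $x_1\ge1$ and $x_{j+1}\ge1+x_j^2/2\ge\sqrt2\,x_j$ until $K^{1/3}$ is reached, which takes $O(\log m)$ steps. By the intermediate value theorem, $x_{M-1}=x^*(\gamma^*)$ for some $\gamma^*\in(0,2)$.

Fix $\gamma=\gamma^*$. Then $x_{M-2}<K^{1/3}$, so no truncation has occurred, and $0=x_0<x_1<\dots<x_{M-1}$ is a cycle of $G$. The orbit $z_n=f_a^n(0)$ therefore satisfies $z_N=0$, and $z_{j\ell}=-x_j/K=O(K^{-1/2})$ for $0\le j<M$.

By (6), $x_j>4$ implies $x_{j+1}>2x_j$ for $j\le M-2$. Since $x_{M-1}\le m^{O(1)}$, it follows that

$$x_j\le4\qquad\text{for }j\le m+1. \tag{7}$$

For $1\le j\le m$, Lemma 1 now shows that $z_{j\ell-1}$ tends to $2\cos(5\pi/4)=\omega_0$ and that $z_{j\ell-2}$ tends to $2\cos(5\pi/8)=\omega_1$. Both points are thus negative. Solving $z_n=-\sqrt{a+z_{n+1}}$ backwards from $z_{j\ell}=O(1/K)$ gives

$$z_{j\ell-1}=\omega_0+O(1/K),\qquad z_{j\ell-2}=\omega_1+O(1/K). \tag{8}$$

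*Products of derivatives.* By (6), the function $G(x)-x$ attains its minimum $g$ over $[0,K^{1/3}]$ at a critical point $\hat x\in(0,1]$. Hence $G(x)-x\le g+\frac32(x-\hat x)^2$. Also $g>0$, since otherwise the orbit could not pass $\hat x$. If $g<1/(6M^2)$, then $x_j\le\hat x+2gj$ follows by induction from
$$x_{j+1}\le G(\hat x+2gj)\le\hat x+2gj+g+6g^2j^2 .$$
This would give $x_{M-1}\le2$, which is false. Consequently

$$\Delta_j:=x_{j+1}-x_j\ge\frac1{6M^2}\qquad(0\le j\le M-2). \tag{9}$$

Convexity gives $0\le G_x(x_j)\le\Delta_{j+1}/\Delta_j$ for $j\le M-3$, and so

$$\prod_{h=i}^{j}G_x(x_h)\le\frac{\Delta_{j+1}}{\Delta_i}\le6M^2x_{j+2}\qquad(i\le j\le M-3). \tag{10}$$

Consider a product of at most $N$ consecutive factors $2z_n$. It vanishes if it contains $2z_0$. Otherwise it consists of consecutive complete blocks $\prod_{n=h\ell}^{(h+1)\ell-1}2z_n=G_x(x_h)$ with $h\le M-3$, and of at most $3\ell$ further factors of modulus at most $4$. By (10), its modulus is at most $\Lambda-1$, where $\Lambda=1+6M^2x_{M-1}4^{3\ell}\le m^{O(1)}$.

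*Speeds.* Let $S_j=dx_j/d\gamma$ at $\gamma^*$, for $j\le m$. Then $S_0=0$ and $S_{j+1}=G_x(x_j)S_j+G_\gamma(x_j)$. From (6), (7), and (10) we get $\frac12\le S_j\le192m^3$ for $1\le j\le m$. Furthermore,

$$S_{j+2}-S_{j+1}=G_x(x_j)(S_{j+1}-S_j)+\big(G_x(x_{j+1})-G_x(x_j)\big)S_{j+1}+G_\gamma(x_{j+1})-G_\gamma(x_j).$$

The first term is nonnegative by induction, and the rest is at least $\Delta_j/2-\Delta_j/4$ by (6). In view of (9), consecutive numbers $S_j$ increase by at least $1/(96m^2)$.

Define $a(p)$ by $\gamma=\gamma^*-Kp/(1000m^3)$. For $|p|\le1$ we have $2-a(p)=\Theta(4^{-k})$ and $a'=O(4^{-k})$. Put $F_n(z,p)=f_{a(p)}^n(z)$ and $v_n=\partial_pF_n(0,0)$. Using (8),

$$v_{j\ell}=\frac{S_j}{1000m^3},\qquad v_{j\ell-1}=\frac{v_{j\ell}+a'}{2z_{j\ell-1}}=-\frac{v_{j\ell}}{2\sqrt2}+O(1/K)\qquad(1\le j\le m).$$

These $2m$ numbers lie in $[-\frac12,\frac12]$. Their pairwise distances are $\Omega(m^{-5})$, and thus at least $10/D$.

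*Varying the parameter.* For $|z|,|p|\le1$ all iterates stay in $[-2,2]$. By the chain rule, the first and second partial derivatives of $F_1,\ldots,F_N$ are bounded there by some $B$ with $2^N\le B\le2^{O(N)}$. Since $\partial_zF_n(0,p)=0$, we have $|\partial_zF_n|\le B|z|$.

Let $P=[-B^{-6},B^{-6}]$. For $p\in P$, the map $F_N(\cdot,p)$ sends the interval $|z|\le1/(2B)$ into itself with derivative at most $\frac12$ in modulus. Its fixed point $z_0(p)$ is smooth, with $z_0(0)=0$ and $|z_0'(p)|\le2B$. For $z_n(p)=F_n(z_0(p),p)$, where $1\le n\le N$, we obtain

$$|z_n'(p)-v_n|\le7B^3|p|\le\frac1{2D},\qquad|z_n(p)-z_n(0)|\le2B|p|\le2^{-4N}.$$

In particular, each product in (b) differs from its value at $p=0$ by at most $N4^N2^{-4N}\le2^{-N}$. Statements (a)–(d) follow. $\Box$

From now on we write

$$W=8N^3\Lambda^3,\qquad\eta=\frac1{6W}. \tag{11}$$

Although the cycle is long, it attracts from the distance $\eta$, which is only polynomially small in $m$. This is what makes the final precision optimal.

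**Lemma 3** *Let $p\in P$ and $0<\nu\le2^{-N}$. Let $(\tilde z_t)$ be a $\nu$-orbit of $f_{a(p)}$ with $|\tilde z_0-z_n(p)|\le\eta$. Then $|\tilde z_t-z_{n+t}(p)|\le1$ for all $t$, and*

$$|\tilde z_t-z_{n+t}(p)|\le W^2\nu\qquad\text{for all }\;t\ge N(\log N+2)+2\log(1/\nu).$$

**PROOF.** The errors $e_t=\tilde z_t-z_{n+t}$ satisfy $e_{t+1}=2z_{n+t}e_t+e_t^2+\nu_t$ with $|\nu_t|\le\nu$. By Lemma 2(b), for $t\le N$,

$$|e_t|\le\Lambda|e_0|+\Lambda\sum_{i<t}(e_i^2+\nu),$$

and for $t=N$ the first term can be replaced by $2^{-N}|e_0|$. Since $|e_0|+N\nu\le1/(4N\Lambda^2)$, induction on $t$ gives

$$|e_t|\le2\Lambda(|e_0|+N\nu)\qquad(t\le N). \tag{12}$$

Substituting this back yields $|e_N|\le2^{-N}|e_0|+We_0^2+W\nu$. In terms of $E_i=3W|e_{iN}|$, we have $E_0\le\frac12$ and

$$E_{i+1}\le\max\left(3\cdot2^{-N}E_i,\;E_i^2,\;9W^2\nu\right).$$

In particular $E_i\le\frac12$ persists, so the argument applies to every period.

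Until the level $9W^2\nu$ is reached, repeated squaring reduces the bound on $E_i$ to $3\cdot2^{-N}$ within $\lceil\log N\rceil$ periods. Each further period multiplies it by at most $3\cdot 2^{-N}\le 2^{-N/2}$. Hence $|e_{iN}|\le3W\nu$ for all $i\ge\lceil\log N\rceil+\lceil2\log(1/\nu)/N\rceil$. Both claims now follow from (12), applied to each period. $\Box$

The next lemma is the central step. It concerns $m$ angles that roughly double at each time step and depend on two parameters in pairwise different directions. They can all be sent to prescribed targets, one after another, without approaching $\frac12\mathbb Z$ too early. Squares are closed and axis-parallel, and the radius of a square is half its side.

**Lemma 4** *Let $6d\le t_1<\dots<t_{m+1}<D$ be integers with $t_{q+1}-t_q\ge4d$, and put $r_q=D2^{-t_q}$. Let $P'$ and $U$ be closed intervals with $|P'|\ge2r_1$ and $|U|=2/D$. For $1\le q\le m$ and $0\le t\le t_{m+1}$, let $\theta_{q,t}(p,u)$ be $C^1$ functions on $P'\times U$ satisfying*

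$$\frac{2^t}8\le\partial_u\theta_{q,t}\le2^t,\qquad\left|\frac{\partial_p\theta_{q,t}}{\partial_u\theta_{q,t}}-V_q\right|\le\frac1D, \tag{13}$$

*where $V_1,\ldots,V_m\in[-\frac12,\frac12]$ are pairwise at least $10/D$ apart. Then for any real numbers $\zeta_1,\ldots,\zeta_m$ there is a square of radius $r_{m+1}$ in $P'\times U$ on which, for every $q$,*

$$\operatorname{dist}(\theta_{q,t_q},\,\zeta_q+2\mathbb Z)\le2D\,2^{t_q-t_{q+1}}, \tag{14}$$

$$\langle\theta_{q,t}\rangle\ge D^{-9}\qquad\text{for }0\le t\le t_q-4d. \tag{15}$$

**PROOF.** We use two elementary facts. First, by (13), on a square of radius $r$ the function $\theta_{q,t}$ differs from its value at the center by at most $2^{t+1}r$.

Second, let $\varphi$ be a $C^1$ function on an interval $J$ with $2^t/D\le|\varphi'|\le2^{t+1}$, and let $\mu\le\frac14$. At most $2^{t+2}|J|+2$ points of $\frac12\mathbb Z$ lie within $\mu$ of $\varphi(J)$. The $\mu$-neighborhood of each has a preimage of length at most $2\mu D2^{-t}$. Thus the fraction of $J$ on which $\langle\varphi\rangle<\mu$ is at most

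$$8D\mu\left(1+\frac1{2^{t+1}|J|}\right). \tag{16}$$

We construct nested squares $\Omega_1\supseteq\dots\supseteq\Omega_{m+1}$ of radii $r_1,\ldots,r_{m+1}$. On $\Omega_s$ we require

$$\langle\theta_{q,t}\rangle\ge D^{-9}\qquad\text{for all }q\ge s\text{ and }t\le t_s-4d, \tag{17}$$

and, if $s\ge2$, also (14) for $q=s-1$. The last square then proves the lemma. Put $\mu_{s,t}=D^{-9}+2^{t+1}r_s$. By the first fact, an inequality in (17) holds on all of $\Omega_s$ if $\langle\theta_{q,t}\rangle\ge\mu_{s,t}$ at its center. Note that

$$\sum_{0\le t\le t_s-4d}\mu_{s,t}\le D^{-8}+4D^{-3}\le5D^{-3}. \tag{18}$$

To find $\Omega_1$, fix $p$ at the midpoint of $P'$ and let $u$ range over the middle half $J$ of $U$. Since $|J|=1/D$ and $r_1\le D^{-5}$,
$$\sum_{0\le t\le t_1-4d}\frac{\mu_{1,t}}{2^{t+1}|J|}\le D^{-8}+D^2r_1\le3D^{-3}.$$
By (16) and (18), the fraction of unsuitable centers is at most $m\cdot8D\cdot8D^{-3}<1$. Any remaining center gives a square $\Omega_1\subseteq P'\times U$.

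Suppose that $\Omega_s$, with center $(p_s,u_s)$, has been found for some $s\le m$. On the segment $p=p_s$, $|u-u_s|\le r_s/2$, the function $\theta_{s,t_s}$ increases by at least $D/8\ge2$. It therefore takes a value in $\zeta_s+2\mathbb Z$. By (13), the level curve through such a point has slope $du/dp$ within $1/D$ of $-V_s$. Hence this curve is a graph over $J=[p_s-r_s/4,\,p_s+r_s/4]$, on which $|u-u_s|\le3r_s/4$.

Every square of radius $r_{s+1}$ centered on this graph lies in $\Omega_s$. By the first fact, it satisfies (14) for $q=s$. It also inherits (17) for $t\le t_s-4d$. It remains to treat $q>s$ and $t_s-4d<t\le t_{s+1}-4d$.

Along the graph,
$$\frac{d\theta_{q,t}}{dp}=\partial_u\theta_{q,t}\cdot\left(\frac{\partial_p\theta_{q,t}}{\partial_u\theta_{q,t}}+\frac{du}{dp}\right).$$
The bracket is within $2/D$ of $V_q-V_s$, so its modulus lies between $8/D$ and $2$. Thus (16) applies. Summing over the times in question gives
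$$\sum_t\frac{\mu_{s+1,t}}{2^{t+1}|J|}=\sum_t\frac{\mu_{s+1,t}}{2^tr_s}\le D^{-9}D^3+2D\,\frac{r_{s+1}}{r_s}\le3D^{-3}.$$
Together with (18), this again bounds the fraction of unsuitable $p\in J$ by $64m/D^2<1$. Any remaining point of the graph is the center of a suitable $\Omega_{s+1}$. $\Box$

**Lemma 5** *There is $T=O(N)$, depending only on $m$, with the following property. Let $Q=\{1,\ldots,m\}$, let $\delta:Q\times\{0,1\}\to Q$ be any function, and let $n_q\in\{q\ell-1,\,q\ell-2\}$ for $q\in Q$. Then there are $p\in P$ and $u_0,u_1$ with $|u_i-X_i^2|\le1/D$ such that for every $q$ and $i$, some $t\le T$ satisfies*

$$\left|f_{a(p)}^t\big(z_{n_q+1}(p)+u_i\big)-z_{n_{\delta(q,i)}+1+t}(p)\right|\le\eta/2. \tag{19}$$

**PROOF.** *Angular coordinates.* We have $f_a(2\cos\pi\theta)=2\cos2\pi\theta+(2-a)$. For $\langle\theta\rangle\ge D^{-9}/3$ put

$$\psi(\theta,p)=\frac{(-1)^{\lfloor2\theta\rfloor}}{\pi}\left[\arccos\left(\cos2\pi\theta+\frac{2-a(p)}2\right)-\arccos(\cos2\pi\theta)\right].$$

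Then $f_{a(p)}(2\cos\pi\theta)=2\cos\pi(2\theta+\psi)$. Both arguments of $\arccos$ are at distance $\Omega(D^{-18})$ from $\pm1$, where its first two derivatives are $O(D^9)$ and $O(D^{27})$. By Lemma 2(a), $\psi$ and $\partial_p\psi$ are $O(D^{-30})$, and $\partial_\theta\psi=O(D^{-12})$.

Take a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi'=O(D^9)$ that equals $1$ for $\langle\theta\rangle\ge D^{-9}$ and $0$ for $\langle\theta\rangle\le D^{-9}/2$. The map $\Phi_p(\theta)=2\theta+\chi(\theta)\psi(\theta,p)$ is then defined on all of $\mathbb R$ and satisfies

$$|\partial_\theta\Phi_p-2|\le D^{-3},\qquad|\partial_p\Phi_p|\le D^{-3},\qquad\Phi_p(\tfrac12\mathbb Z)\subseteq\mathbb Z, \tag{20}$$

$$f_{a(p)}(2\cos\pi\theta)=2\cos\pi\Phi_p(\theta)\qquad\text{whenever }\langle\theta\rangle\ge D^{-9}. \tag{21}$$

*One input bit.* Fix $i\in\{0,1\}$ and a closed interval $P'\subseteq P$ of length $2^{-O(N)}$. Let $U=[X_i^2-1/D,\,X_i^2+1/D]$, and define on $P'\times U$

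$$\theta_{q,0}=-\frac1\pi\arccos\frac{z_{n_q+1}(p)+u}2,\qquad\theta_{q,t+1}=\Phi_p(\theta_{q,t}).$$

By Lemma 2(c), $z_{n_q+1}$ is within $1/D$ of $0$ or of $-\sqrt2$, so $|z_{n_q+1}+u|\le1.6$. It follows that $0.15\le\partial_u\theta_{q,0}\le0.27$. By (20), for $t<D$,
$$\partial_u\theta_{q,t}=2^t\left(1+O(D^{-2})\right)\partial_u\theta_{q,0}\in[2^t/8,\,2^t].$$
The ratio $\partial_p\theta_{q,t}/\partial_u\theta_{q,t}$ equals $z_{n_q+1}'(p)$ for $t=0$. From $t$ to $t+1$ it changes by $\partial_p\Phi_p/\partial_u\theta_{q,t+1}$, so its total change is at most $8D^{-3}$. By Lemma 2(d), condition (13) holds with $V_q=v_{n_q+1}$.

Choose an integer $t_*=O(\log m)$ with $t_*\ge4d$ and $4\pi D2^{-t_*}\le\eta/4$. Choose $t_1=O(N)$ large enough for Lemma 4, and further times with $t_*\le t_{q+1}-t_q\le t_*+\ell$, in such a way that
$$n_q^*:=n_{\delta(q,i)}+1+t_q\equiv0\pmod\ell\qquad(1\le q\le m).$$
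Then $t_{m+1}=O(N)<D$. Apply Lemma 4 with $\zeta_q=\frac1\pi\arccos(z_{n_q^*}(0)/2)$, and consider any point of the resulting square.

By Lemma 2(c), $\zeta_q$ is within $1/D$ of $\frac12$. Hence (14) gives $\operatorname{dist}(\theta_{q,t_q},\mathbb Z)\ge\frac14$. By (20),
$$\operatorname{dist}(\Phi_p(\theta),\mathbb Z)\le4\langle\theta\rangle\le4\operatorname{dist}(\theta,\mathbb Z).$$
Therefore $\langle\theta_{q,t_q-j}\rangle\ge4^{-j-1}\ge D^{-9}$ for $1\le j\le4d$. Together with (15), this shows that (21) applies at all times $t<t_q$, so that
$$f_{a(p)}^{t_q}(z_{n_q+1}(p)+u)=2\cos\pi\theta_{q,t_q}.$$
By (14) this number is within $\eta/4$ of $z_{n_q^*}(0)$, and by Lemma 2(a) it is within $\eta/2$ of $z_{n_q^*}(p)$. Thus (19) holds for the bit $i$ and all $q$ on a whole square of radius $2^{-O(N)}$.

*Both input bits.* Apply the preceding argument for $i=0$ with $P'=P$. Then apply it for $i=1$, with $P'$ equal to the projection of the first square onto the $p$-axis. Let $(p,u_1)$ be the center of the second square, and let $u_0$ be the second coordinate of the center of the first. All the times used are $O(N)$, uniformly in $\delta$ and in the indices $n_q$. $\Box$

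**Theorem 6** *There are $\tau=O(m\log^2m)$ and $\nu=2^{-O(m\log m)}$, depending only on $m$, with the following property. For every deterministic finite automaton with $m$ states and transition function $\delta$, there are numbers $a,u_0,u_1$ and closed intervals $I_q$ of radius at least $\nu$, one for each state $q$, such that:*

*(a) $|a-2|\le1/D$ and $|u_i-X_i^2|\le1/D$;*

*(b) $I_q$ lies within $2/D$ of $\omega_1$ if $q$ is accepting, and within $2/D$ of $\omega_0$ otherwise;*

*(c) every $\nu$-orbit $\tilde z_0,\ldots,\tilde z_\tau$ of $f_a$ with kick $u_i$ that starts in $I_q$ stays in $[-3,3]$ and ends in $I_{\delta(q,i)}$.*

**PROOF.** Number the states $1,\ldots,m$. Put $n_q=q\ell-2$ for accepting $q$ and $n_q=q\ell-1$ otherwise. Take $p,u_0,u_1$ from Lemma 5, let $a=a(p)$, and define

$$\nu=\min\left(2^{-N},\;\frac{\eta}{2\cdot6^{T+1}W^2}\right),\qquad I_q=\left[z_{n_q}(p)-W^2\nu,\;z_{n_q}(p)+W^2\nu\right].$$

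Let $\tau$ be the least multiple of $N$ exceeding $T+1+N(\log N+2)+2\log(1/\nu)$. Then $\nu=2^{-O(N)}$ and $\tau=O(N\log N)$. Statements (a) and (b) follow from Lemmas 2 and 5.

For (c), compare the given sequence with the exact orbit with kick $u_i$ that starts at $z_{n_q}(p)$. The exact orbit stays in $[-2,2]$. A deviation $e\le1$ from it grows in one step to at most $5e+\nu$. Hence the deviation at any time $j\le T+1$ is at most $6^jW^2\nu\le\eta/2$.

By (19), there is $t\le T$ such that $\tilde z_{t+1}$ is within $\eta$ of $z_{n_{\delta(q,i)}+t+1}(p)$. From that time on Lemma 3 applies. The sequence stays in $[-3,3]$, and $\tilde z_\tau$ is within $W^2\nu$ of $z_{n_{\delta(q,i)}+\tau}(p)$. Since $N$ divides $\tau$, this point is the midpoint of $I_{\delta(q,i)}$. $\Box$

## 4 Robust Single-Unit RBF Neuromata

Close to its center, a Euclidean RBF unit acts as a quadratic map to which the input adds a constant. Since Theorem 6 tolerates errors, the higher-order terms of the activation function can be treated as additional noise.

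**Theorem 7** *Suppose that*

$$\sigma(\xi)=\sigma(0)+\kappa\xi^2+O(\xi^3)\quad\text{as }\xi\to0^+,\qquad\kappa\ne0. \tag{22}$$

*For every $m\ge2$ there are an analog representation $\varrho$, a time overhead $\tau=O(m\log^2m)$, and a noise level $\varepsilon=2^{-O(m\log m)}$, all depending only on $\sigma$ and $m$, such that the language of every deterministic finite automaton with $m$ states is recognized $\varepsilon$-robustly by a single-unit neuromaton with activation function $\sigma$.*

**PROOF.** By adding unreachable states, we may assume that $m$ is a sufficiently large power of two. Take $\tau,\nu,a,u_0,u_1$ and the intervals $I_q$ from Theorem 6. Implied constants may now depend on $\sigma$.

Consider the following equations for $(\lambda,C_1,C_2)$:

$$a=\lambda C_1-\lambda^2C_2^2,\qquad u_i=\lambda^2X_i(X_i-2C_2)\quad(i=0,1). \tag{23}$$

At $(1,2,0)$ their right-hand sides equal $(2,X_0^2,X_1^2)$, and the Jacobian determinant is $4X_0X_1(X_0-X_1)\ne0$. By Theorem 6(a) and the inverse function theorem, there is a solution $(\lambda,C_1,C_2)=(1,2,0)+O(1/D)$.

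For a small $h>0$, to be fixed below, define

$$\varrho(i)=\sigma(0)+\kappa hX_i,\qquad c_j=\sigma(0)+\kappa hC_j,\qquad b=|\kappa|\sqrt{h/\lambda}. \tag{24}$$

Write $y_{\rm out}=\sigma(0)+\kappa hY$ and $y_{\rm inp}=\sigma(0)+\kappa hX$. The resting value corresponds to $X=0$, and the bit $i$ to $X=X_i$. The square of the argument of $\sigma$ in (1) is $h\lambda\big((Y-C_1)^2+(X-C_2)^2\big)$. By (22), for bounded $X$ and $Y$ the update is

$$Y\longmapsto\lambda\left((Y-C_1)^2+(X-C_2)^2\right)+O(\sqrt h).$$

Introduce the coordinate $z=\lambda(Y-C_1)$, and let $\varepsilon\le h$. For $|z|\le3$ and $X\in\{0,X_0,X_1\}$, an $\varepsilon$-perturbed update takes the form

$$z\longmapsto z^2-a+\lambda^2X(X-2C_2)+O\left(\sqrt h+\varepsilon/h\right). \tag{25}$$

By (23), the third term equals $u_i$ when the bit $i$ is presented, and it vanishes at rest. Take $h$ to be a small constant multiple of $\nu^2$, and $\varepsilon$ a small constant multiple of $h\nu$. Then the error in (25) is at most $\nu$, and $\varepsilon=2^{-O(m\log m)}$.

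Let the initial state correspond to the midpoint of $I_{q_0}$, where $q_0$ is the initial state of the automaton. Its perturbations stay in $I_{q_0}$. Now consider a block of $\tau$ updates that starts in $I_q$ and reads the bit $i$. As long as (25) applies, the values of $z$ form an initial part of a $\nu$-orbit with kick $u_i$. Such a part can be completed by exact iteration, so by Theorem 6(c) it lies in $[-3,3]$, and (25) applies to the next update too. Hence the block ends in $I_{\delta(q,i)}$.

By induction on $|w|$ and Theorem 6(b), after reading a word $w$ we have
$$Y=C_1+z/\lambda=X_{\chi_L(w)}+O(1/D),$$
where $L$ is the language of the automaton. Thus the left-hand side of (3) is only $O(m^{-6})\,|\varrho(1)-\varrho(0)|$. $\Box$

Changing $c_1$, $c_2$, or $b$ by at most $\varepsilon$ also contributes only $O(\varepsilon/h)$ to (25). The three parameters can therefore be rounded to $O(m\log m)$ bits. They carry the whole transition table, since $\varrho$ and $\tau$ are common to all automata with $m$ states.

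Condition (22) holds for the Gaussian $e^{-\xi^2}$, for $1/(1+\xi^2)$, and for the multiquadrics $(1+\xi^2)^{\pm1/2}$. The function $\sqrt{1+\xi^2}$ is strictly convex, so the inflexion used in [22] plays no role here. Almost any other activation function will do if the input values may be chosen freely.

**Corollary 8** *Suppose that $\sigma$ has a nonzero derivative at some point $\xi_0>0$. Allow the resting value and the two pulse values in (2) to be arbitrary, while $\varrho$ is used only in (3). Then every regular language is recognized $\varepsilon$-robustly, for some $\varepsilon>0$, by a single-unit neuromaton with activation function $\sigma$.*

**PROOF.** With $\kappa=\sigma'(\xi_0)/(2\xi_0)$ we have $\sigma(\sqrt{\xi_0^2+s})=\sigma(\xi_0)+\kappa s+o(s)$. Take the data of Theorem 6, and put
$$c_1=\sigma(\xi_0)+\kappa ha,\qquad c_2=0,\qquad b=|\kappa|\sqrt h,\qquad\varrho(i)=c_1+\kappa h\omega_i.$$
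Use the input values $b\sqrt{\xi_0^2+hu}$ for $u=0,u_0,u_1$. In the coordinate given by $y_{\rm out}=c_1+\kappa hz$, the update is $z\mapsto z^2-a+u+o(1)$ as $h\to0$, uniformly for bounded $z$ and $u$. Choose $h$, and then $\varepsilon$, small enough, and conclude as in Theorem 7. $\Box$

## 5 Lower Bounds

In this section all the parameters may depend on the language, including $\varrho$ and three arbitrary input values as in Corollary 8. We use Warren's theorem [23], in the way it is used in [7]. It states that $n\ge s$ real polynomials of degree at most $e$ in $s$ variables take at most $(Cen/s)^s$ sign vectors in $\{-1,1\}^n$, where $C$ is an absolute constant.

**Theorem 9** *Fix $\sigma$. Suppose that the language of every automaton with $m$ states is recognized $\varepsilon$-robustly by a single-unit neuromaton with time overhead at most $\tau$.*

*(a) If $\sigma$ is monotone with values in $[0,1]$ and $0<\varepsilon<1$, then $\log(1/\varepsilon)+\log\tau=\Omega(m\log m)$.*

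*(b) If $\sigma(\xi)$ is a rational function of $\xi^2$ without poles for $\xi\ge0$, then $\tau=\Omega(m)$, even for $\varepsilon=0$.*

**PROOF.** Let $r=\lfloor\log(m/3)\rfloor$. For each function $g:\{0,1\}^r\to\{0,1\}^r$, let $L_g$ consist of the concatenations $v\,g(v)$ with $v\in\{0,1\}^r$. An automaton for $L_g$ remembers first the prefix already read and then the suffix still expected. It needs at most $3\cdot2^r\le m$ states. There are $2^{r2^r}=2^{\Omega(m\log m)}$ such languages, and they differ on words of length $2r$.

(a) Rounding each computed state down to a multiple of $\varepsilon$ is an admissible perturbation. From time $1$ on, the states then lie in a grid of $n\le2/\varepsilon$ points. Each of the three input values defines a map of this grid into itself, obtained by rounding $\sigma\big(\sqrt{A_2y^2+A_1y+A_0}\big)$ for some real $A_0,A_1,A_2$.

Since $\sigma$ is monotone, the rounded value is determined by comparing $A_2y^2+A_1y+A_0$ with at most $n$ thresholds that depend only on $\sigma$ and $\varepsilon$. The map is therefore determined by the position of $(A_0,A_1,A_2)$ in a fixed arrangement of at most $n^2$ planes in $\mathbb R^3$. This leaves $O(n^6)$ possibilities.

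A language $L_g$ is determined by the three maps, the two possible grid states at time $1$, the overhead, and the half-line of grid points that are nearer to $\varrho(1)$ than to $\varrho(0)$. Hence $2^{r2^r}=O(\tau n^{21})$.

(b) A neuromaton is described by nine real numbers: $c_1$, $c_2$, $b^{-2}$, the initial state, three input values, $\varrho(0)$, and $\varrho(1)$. Fix the overhead. The output $y$ on a word of length $2r$ is a quotient of two polynomials of degree $2^{O(r\tau)}$ in these numbers, with a nonzero denominator.

By (3), acceptance is decided by the sign of $(2y-\varrho(0)-\varrho(1))(\varrho(1)-\varrho(0))$, which is not zero. Multiplication by the squared denominator turns this expression into a polynomial. Warren's theorem, applied to the $4^r$ words and summed over the at most $\tau$ overheads, gives $2^{r2^r}\le2^{O(r\tau)}$. Thus $\tau=\Omega(2^r)$. $\Box$

For the Gaussian function and polynomial overhead, the best possible noise level is therefore $2^{-\Theta(m\log m)}$. For $1/(1+\xi^2)$ both parts apply, so Theorem 7 is optimal in precision and, up to a factor $O(\log^2m)$, also in time.

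The last result shows that the type of the unit is essential. Its second part is a familiar consequence of monotonicity (cf. [6]) and is included for comparison.

**Proposition 10** *The following hold for every time overhead, even without noise.*

*(a) With the maximum norm in (1), no single-unit neuromaton recognizes the words with an odd number of ones, whatever the activation function.*

*(b) If (1) is replaced by a perceptron with a monotone activation function, then the words whose number of ones is divisible by three cannot be recognized.*

**PROOF.** Let $H_i(y)$ be the state reached from $y$ by the $\tau$ updates that process the bit $i$.

(a) Let $j$ be a bit whose pulse value is farthest from $c_2$, and let $R$ be this distance. If $|y-c_1|\ge R$, then $H_0(y)=H_1(y)$. This cannot happen in a state reached after a word $w$, because $w0$ and $w1$ have different parities. So all these states satisfy $|y-c_1|<R$, and on such states $H_j$ is constant. All words ending with $j$ then give the same output, which is a contradiction.

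(b) The map $H_1$ is monotone, so $H_1\circ H_1$ is nondecreasing. The outputs on $1^0,1^2,1^4,1^6$ thus form a monotone sequence. It cannot start near $\varrho(1)$, move near $\varrho(0)$, and return. $\Box$

## 6 An Example of a Single-Unit Neuromaton

The parity language, which Proposition 10(a) excludes for the maximum norm, shows the mechanism in its simplest form. With only two states, no chaotic transient is needed. The map $f_1(z)=z^2-1$ has the attracting cycle $\{-1,0\}$. Let $-1$ store even parity and $0$ odd parity. With $\tau=2$, the kick $u_0=0$ preserves the phase, while the kick $u_1=1$ exchanges the two phases.

Take $I_{\rm even}=[-1.02,-0.98]$, $I_{\rm odd}=[-0.1,0.1]$, and $\nu=0.002$. A deviation $e$ at a point $z$ grows in one step to at most $2|z|e+e^2+\nu$. Table 1 lists the resulting bounds, which show that every transition ends in the correct interval.

**Table 1.** The four transitions of the parity neuromaton.

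| state | bit | exact orbit | initial deviation | after one step | after two steps |
|---|---|---|---|---|---|
| even | 0 | $-1,\ 0,\ -1$ | 0.02 | 0.043 | 0.004 |
| even | 1 | $-1,\ 1,\ 0$ | 0.02 | 0.043 | 0.090 |
| odd | 0 | $0,\ -1,\ 0$ | 0.1 | 0.012 | 0.027 |
| odd | 1 | $0,\ 0,\ -1$ | 0.1 | 0.012 | 0.003 |

With $X_0=0$ and $X_1=1$ in place of (4), equations (23) are solved by $\lambda=C_1=1$ and $C_2=0$. For the Gaussian function and $h=10^{-4}$, formula (24) gives

$$\varrho(0)=1,\qquad\varrho(1)=0.9999,\qquad\vec c=(0.9999,\,1),\qquad b=0.01,\qquad y_{\rm out}^{(0)}=1 .$$

The exact update is $z\mapsto(1-e^{-hS})/h-1$, where $S=z^2+X^2\le2.1$. It differs from $S-1$ by at most $hS^2/2<0.0003$. Noise of size $\varepsilon=5\cdot10^{-8}$ on the input and on the state adds less than $0.0016$. The total error is below $\nu$, so this unit recognizes parity $\varepsilon$-robustly.

## 7 Conclusions and Open Problems

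One Euclidean RBF unit robustly implements every finite automaton (Sections 3 and 4). For the Gaussian function, additional units can thus save time and precision, but they add no robustly recognizable languages. With polynomial overhead, one unit needs $\Theta(m\log m)$ bits of precision in the worst case (Section 5). This is the opposite extreme to the construction in [22], which has constant overhead and constant precision but uses $O(\sqrt{m\log m})$ units.

The proof depends on the input arriving in pulses, since both bits then share one attracting cycle. If the input is clamped during all $\tau$ updates, the unit iterates a different map for each bit, and it remains open whether one unit still suffices. It also remains to close the gap between $\Omega(m)$ and $O(m\log^2m)$ in the time overhead, and to prove this lower bound for the Gaussian function. Finally, the $\ell_p$ norms with $2<p<\infty$ lead to the maps $|z|^p-a$, for which the angular coordinate of Lemma 5 would have to be replaced.
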